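# Traversing the Distortion-Perception Tradeoff with a Single Score Model: Arbitrary Posteriors and the Exact Class of Tractable Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bi, Zhang and Yuan proved that a variance-scaled reverse diffusion attains the optimal conditional distortion-perception (DP) tradeoff when the posterior is Gaussian and perception is measured in Wasserstein-2 distance. We determine how far such a guarantee can extend. A modified process, using the same conditional score, is optimal for every posterior with finite second moment under any combination of Wasserstein-2 and Kullback–Leibler (KL) budgets. Among smooth posteriors, the original process attains the whole optimal curve only for Gaussians. Our main theorem replaces KL by a general $f$-divergence. It gives a necessary and sufficient condition on $f$ for the tradeoff to be traversable, for all bounded posteriors, with polynomially many queries to an approximate score. For Rényi divergences the threshold is exactly order one. Above that order, exponentially many queries can be needed to improve appreciably on posterior sampling, even when the optimum has almost half its distortion.

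## I. Introduction

A restoration algorithm is judged by its error and by how closely the distribution of its output resembles that of real signals. Blau and Michaeli [2] showed that these goals conflict. Since applications need different compromises, it is desirable to reach every optimal compromise with one trained model.

Wang et al. [1] studied this question for a fixed observation, with mean square error (MSE) as the distortion and the Wasserstein-2 distance $W_2$ to the posterior as the perception index. Their Theorem 2 states that, for a Gaussian posterior with covariance $\Sigma$, the optimal tradeoff is
$$D(P)=\operatorname{Tr}\Sigma+\big(\sqrt{\operatorname{Tr}\Sigma}-P\big)_+^2,$$
and that scaling the noise in the reverse diffusion attains it.

Later optimality theorems for single-model traversal also assume Gaussian laws and use $W_2$. For the marginal tradeoff in denoising, the score-scaled ODE of [4] is optimal for Gaussian sources, and the flow-map denoisers of [5] are optimal for isotropic Gaussians. The re-noising method of [6] has error bounds for strongly log-concave posteriors, but is not shown to attain the optimal curve.

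Two known tools apply to general laws. Freirich, Michaeli and Meir [3] determined the $W_2$ tradeoff for arbitrary sources and showed that interpolating its two extreme estimators is optimal. The displayed formula therefore holds without Gaussianity. Also, an isotropic Gaussian tilt can be sampled by shifting the arguments of a denoiser; see [7], [8]. Moitra, Risteski and Rohatgi [9], [10] study which rewards can be optimized from a diffusion model under KL or Wasserstein regularization. Here the cost is fixed to be MSE, and we ask which *divergences* allow efficient traversal.

The contributions are as follows.

- We give a two-parameter reverse process that attains the optimal tradeoff under joint $W_2$ and KL budgets for every posterior with finite second moment (Theorems 1 and 2). This step combines the two tools above with the Gibbs variational principle. The guarantee of [1] is the Gaussian case with zero KL budget.
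- We prove a converse for the process of [1]. Under mild regularity, it is strictly suboptimal at every sufficiently small positive noise scale unless the posterior is Gaussian (Theorem 3).
- As our main result, we characterize all $f$-divergences whose tradeoff can be traversed with polynomially many score queries (Theorem 4). The class includes KL, reverse KL, Jensen–Shannon, Hellinger and total variation. For each Rényi order above one, we prove an exponential lower bound with a sharp factor-two loss (Theorem 5).

**Notations:** We write $p$ for the posterior of $X\in\mathbb R^d$ given the observation, and $\mu,\Sigma$ for its mean and covariance. The point mass at $x$ is $\delta_x$, the closed unit ball is $\mathbb B$, and $u_+=\max(u,0)$. The process $(W_t)$ is a standard Brownian motion. Logarithms are natural, and $0\cdot\infty=0$.

## II. Backgrounds

### A. Conditional DP function

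As in [1] and [11], the reconstruction is independent of $X$ given the observation. If its conditional law is $q$, then
$$\operatorname{MSE}(q)=\operatorname{Tr}\Sigma+\int\|x-\mu\|^2\,dq .$$

A *generator* is a convex function $f:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$, with $f(0)=f(0+)$ and $f(1)=0$. Nonnegativity can always be arranged by adding a multiple of $u-1$. For a finite measure with Lebesgue decomposition $r=up+r^\perp$, put
$$I_f(r\|p)=\int f(u)\,dp+f'(\infty)\,r^\perp(\mathbb R^d),\qquad f'(\infty)=\lim_{u\to\infty}\frac{f(u)}u .$$
This functional is convex in $r$. The KL divergence has $f(u)=u\log u-u+1$.

We call $q$ *$(P,B)$-feasible* if some probability law $r$ satisfies $W_2(q,r)\le P$ and $I_f(r\|p)\le B$. Combining transport with a divergence in this way is in the spirit of [12]. Define
$$D_f(P,B)=\inf\{\operatorname{MSE}(q):q\text{ is }(P,B)\text{-feasible}\}.$$
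Setting $P=0$ gives the pure $f$-divergence tradeoff. Taking KL with $B=0$ gives the problem of [1].

The argument of [3] yields
$$D_f(P,B)=\operatorname{Tr}\Sigma+\big(\sqrt{R_f(B)}-P\big)_+^2,\qquad R_f(B)=\inf_{I_f(r\|p)\le B}\int\|x-\mu\|^2dr. \tag{1}$$
Indeed, $W_2(q,\delta_\mu)\ge (W_2(r,\delta_\mu)-P)_+$ by the triangle inequality, and contracting $r$ linearly toward $\mu$ gives equality.

### B. Score-based posterior sampling

We use the stochastic localization coordinates [13] and write the conditional denoiser as
$$m(t,\theta)=\frac{\int x\,e^{\theta\cdot x-t\|x\|^2/2}\,dp}{\int e^{\theta\cdot x-t\|x\|^2/2}\,dp},\qquad m(0,0)=\mu .$$
It is equivalent to the conditional score. For a variance-preserving state $x_k$ with coefficient $\bar\alpha_k$, set $t=\bar\alpha_k/(1-\bar\alpha_k)$ and $\theta=\sqrt{\bar\alpha_k}\,x_k/(1-\bar\alpha_k)$. Tweedie's formula gives
$$m(t,\theta)=\big(x_k+(1-\bar\alpha_k)\nabla\log p(x_k|y)\big)/\sqrt{\bar\alpha_k}.$$
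In continuous time and with the exact conditional score, the variance-scaled process of [1] is
$$d\xi_t=m(t,\xi_t)\,dt+\sqrt\lambda\,dW_t,\qquad \xi_0=0, \tag{2}$$
and its output is $\lim_{t\to\infty}\xi_t/t$.

## III. Traversing DP Tradeoff for General Posteriors

### A. Reverse process and its marginals

For $\gamma\ge0$ and $0<\lambda\le1$, consider
$$d\xi_t=\Big[(1-\sqrt\lambda)\mu+\sqrt\lambda\;m\Big(\gamma+t,\;(\gamma+t)\mu+\frac{\xi_t-t\mu}{\sqrt\lambda}\Big)\Big]dt+\sqrt\lambda\,dW_t,\qquad\xi_0=0. \tag{3}$$
For $\lambda=0$ set $\xi_t=t\mu$. The noise is the same as in (2), and each Euler step still costs one score evaluation. Define the tilted posterior
$$p_\gamma(dx)\propto e^{-\gamma\|x-\mu\|^2/2}\,p(dx).$$

**Theorem 1.** *Let $p$ have finite second moment. Equation (3) has a weak solution, unique in law among solutions whose drift is almost surely locally square integrable. For $t>0$,*
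$$\xi_t/t\ \overset{\rm law}{=}\ \mu+\sqrt\lambda\,\big(X_\gamma-\mu+Z/\sqrt t\big),$$
*where $X_\gamma\sim p_\gamma$ and $Z\sim\mathcal N(0,I)$ are independent. The output $\lim\xi_t/t$ has the law $q_{\gamma,\lambda}$ of $\mu+\sqrt\lambda(X_\gamma-\mu)$. If $p$ is Gaussian and $\gamma=0$, then (3) coincides with (2).*

*Proof:* See Appendix A.

### B. DP tradeoff under Wasserstein and KL budgets

Let $R(\gamma)=\int\|x-\mu\|^2dp_\gamma$. Let $F$ be the set on which $\|x-\mu\|$ equals its $p$-essential infimum, and put $B_{\max}=\log(1/p(F))$. If $p$ has a density, then $B_{\max}=\infty$. If $p(F)>0$, we also allow $\gamma=\infty$, with $p_\infty=p(\cdot|F)$. This is the $W_2$ limit of $p_\gamma$.

**Theorem 2.** *Let $p$ have finite second moment, and let $P,B\ge0$. If $B<B_{\max}$, there is a finite $\gamma$ with $\mathrm{KL}(p_\gamma\|p)=B$. Otherwise take $\gamma=\infty$. Then*
$$D_{\rm KL}(P,B)=\operatorname{Tr}\Sigma+\big(\sqrt{R(\gamma)}-P\big)_+^2 .$$
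*The optimum is attained by $q_{\gamma,\lambda}$ with $\sqrt\lambda=(1-P/\sqrt{R(\gamma)})_+$, where $\lambda=0$ if $R(\gamma)=0$. For $B<B_{\max}$ this is the only optimal law.*

*Proof:* See Appendix A.

Thus $\lambda$ traverses the $W_2$ curve and $\gamma$ traverses the KL curve. The next theorem shows that changing the drift of (2) is necessary.

**Theorem 3.** *Let $p$ have finite exponential moments of all orders and a density $e^{-U}$, with $U\in C^2$ and $\sup\|\nabla^2U\|<\infty$. Then (2) has a well-defined output law $\tilde q_\lambda$. If $p$ is not Gaussian, there is $\lambda_0>0$ such that*
$$\operatorname{MSE}(\tilde q_\lambda)>D_{\rm KL}\big(W_2(\tilde q_\lambda,p),0\big)\qquad\text{for all }0<\lambda<\lambda_0 .$$

*Proof:* See Appendix B.

### C. An illustrative example

In [1], $W_2$ and KL curves are computed numerically for a scalar posterior $p=\sum_{i=1}^2w_i\mathcal N(\mu_i,\sigma_i^2)$ with distinct components. Such a mixture satisfies the hypotheses of Theorem 3, so (2) misses the optimal $W_2$ curve for small $\lambda>0$.

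By Theorem 2, the $W_2$-optimal laws are $\sum_iw_i\mathcal N(\mu+\sqrt\lambda(\mu_i-\mu),\lambda\sigma_i^2)$. With $b_i=1+\gamma\sigma_i^2$, the KL-optimal laws are
$$p_\gamma\propto\sum_i\frac{w_i}{\sqrt{b_i}}\,e^{-\gamma(\mu_i-\mu)^2/(2b_i)}\;\mathcal N\Big(\mu+\frac{\mu_i-\mu}{b_i},\frac{\sigma_i^2}{b_i}\Big).$$
Process (3) generates both families.

## IV. Traversing DP Tradeoff for General Divergences

### A. A necessary and sufficient condition

We now allow any sampler and account for finite step counts and score error. Let $p$ be supported in $\mathbb B$, as bounded signals are after rescaling. A *$\delta$-accurate oracle* is a measurable function $\hat m$ with $\|\hat m(t,\theta)-m(t,\theta)\|\le\delta$ for all $t\ge0$ and all $\theta$. A sampler is a randomized algorithm that accesses $p$ only through adaptive queries to $\hat m$.

We call $f$ *efficiently traversable* if there is a constant $k$ with the following property. For all $d\ge1$, $0<\varepsilon\le\frac12$ and $P,B\ge0$, some sampler makes at most $(d/\varepsilon)^k$ queries and, for every $p$ on $\mathbb B$ and every $(\varepsilon/d)^k$-accurate oracle, outputs a $(P+\varepsilon,B)$-feasible law with MSE at most $D_f(P,B)+\varepsilon$.

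The relevant feature of $f$ is the function
$$g(v)=e^{-v}f(1+e^v),\qquad v\in\mathbb R .$$
It is the cost per unit mass of adding to $p$ a component of relative density $e^v$. It is continuous and nondecreasing, with supremum $f'(\infty)$.

**Theorem 4 (main result).** *A generator $f$ is efficiently traversable if and only if there is $C\ge0$ such that, for all $0<\eta\le\frac12$, $0\le v_0\le v_1$ and $0\le\tau\le1$,*
$$(1-\eta)\big[(1-\tau)g(v_0)+\tau g(v_1)\big]\le g\Big((1-\tau)v_0+\tau v_1+\eta v_1+C\log\tfrac1\eta\Big). \tag{4}$$

*Proof:* Achievability is proved in Appendix C, and the converse in Appendix D.

Condition (4) says that $g$ is approximately concave. To see why this matters, divide space into shells around $\mu$. Gaussian tilts reach only those shells whose negative log-probability lies near its convex envelope, as a function of squared radius. This is the non-equivalence of ensembles known in statistical mechanics [15]. Under (4), every unreachable shell can be replaced by a mixture of tilts that is almost as good. When (4) fails, an unreachable shell can be strictly better, and its mass can be hidden from the oracle.

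### B. Consequences for common divergences

Condition (4) is easy to check in the following cases.

1. If $|g(v)-v|$ is bounded on $[0,\infty)$, then (4) holds for large $C$. This covers the KL and Jeffreys divergences.
2. Suppose $f'(\infty)<\infty$ and $f'(\infty)-g(v)=O(e^{-cv})$ for some $c>0$. Then $g(C\log\frac1\eta)\ge(1-\eta)f'(\infty)$ for large $C$, so (4) holds. This covers total variation, Hellinger, Jensen–Shannon, reverse KL, and the power divergences of order $\alpha\in(0,1)$.
3. Condition (4) forces $f(u)=O(u\log u)$. For large $v$, take $v_0=0$, $v_1=2v$, $\eta=1/v$ and $\tau=(v-2-C\log v)/(2v)$. This gives
$$\frac{g(2v)}{2v}\le\Big(1+O\Big(\frac{\log v}{v}\Big)\Big)\frac{g(v)}v .$$
Iterating over dyadic $v$ gives $g(v)=O(v)$. This excludes $\chi^2$, and even growth of order $u\log u\log\log u$.
4. That growth bound is not sufficient. A generator equal to $u\log u-u\sqrt{\log u}$ for large $u$ violates (4) with $v_0=0$, $\tau=\frac12$, $\eta=1/v_1$ and $v_1\to\infty$.

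A budget on the Rényi divergence $\frac1{\alpha-1}\log\int(dr/dp)^\alpha dp$ is equivalent to a budget on the power divergence of order $\alpha$. Hence the Rényi tradeoff of order $\alpha>0$ is efficiently traversable exactly when $\alpha\le1$. Above this threshold the failure is as large as possible.

**Theorem 5.** *Fix $\alpha>1$ and $0<\beta<\frac15$, and let $d$ be sufficiently large. Impose the Rényi budget $(5-\beta)d$ of order $\alpha$. For every sampler making at most $e^{\beta d/16}$ queries, there are a posterior on $\mathbb B$ and a $2e^{-\beta d}$-accurate oracle such that:*

- *some law within the budget has MSE at most $1+\beta$;*
- *if the sampler's output is within $W_2$ distance $\beta$ of a law within the budget, its MSE is at least $2-4\beta$.*

*Proof:* See Appendix D.

Posterior sampling meets every budget and has MSE $2\operatorname{Tr}\Sigma$, which is at most twice the optimum. The factor two approached as $\beta\to0$ is therefore sharp.

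**Remark 1.** Like Theorem 2 of [1], these results concern the conditional tradeoff and assume access to the conditional score. Obtaining that score from a prior score is a separate problem and can be intractable [16]. The lower bounds use an inexact oracle and make no claim about infinite-precision answers. We have not optimized the exponent $k$.

## V. Conclusions

One conditional score suffices to traverse the optimal $W_2$ and KL tradeoffs for every posterior with finite second moment. For smooth posteriors, variance scaling alone does so in $W_2$ only in the Gaussian case. For general $f$-divergences and bounded posteriors, polynomial-query traversal is possible exactly under the approximate concavity condition (4). We leave the corresponding classification for the marginal tradeoff open.

## Appendix A: Proofs of Theorems 1 and 2

**Marginals.** The case $\lambda=0$ is immediate. For $\lambda>0$, the substitution $\theta_t=t\mu+(\xi_t-t\mu)/\sqrt\lambda$ turns (3) into
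$$d\theta_t=m(\gamma+t,\gamma\mu+\theta_t)\,dt+dW_t. \tag{5}$$
Take $\theta_t=tX_\gamma+W'_t$, with $W'$ an independent Brownian motion. By Bayes' rule, the drift in (5) equals $\mathbb E[X_\gamma\mid\theta_s,\,s\le t]$. Subtracting its time integral from $\theta_t$ leaves a continuous martingale with quadratic covariation $tI$. By Lévy's characterization this is a Brownian motion, so $\theta$ solves (5).

Weak solutions with unit diffusion and almost surely locally square integrable drift are unique in law [17, Prop. 5.3.10]. Undoing the substitution gives the stated laws. For Gaussian $p$ we have $m(t,\theta)=\mu+\Sigma(I+t\Sigma)^{-1}(\theta-t\mu)$, so the drift of (3) at $\gamma=0$ is $m(t,\xi_t)$. ∎

**Range of budgets.** The function $\gamma\mapsto\mathrm{KL}(p_\gamma\|p)$ is continuous and vanishes at $0$. If $p(F)>0$, the densities $dp_\gamma/dp$ are bounded by $1/p(F)$ and converge to $1_F/p(F)$. Hence $p_\gamma\to p_\infty$ in $W_2$, and the divergence tends to $B_{\max}$.

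If $p(F)=0$, let $F_u$ be the $u$-neighborhood of $F$. For each $u>0$ we have $p_\gamma(F_u)\to1$, and data processing gives
$$\mathrm{KL}(p_\gamma\|p)\ge p_\gamma(F_u)\log\frac1{p(F_u)}-\log2 .$$
Since $p(F_u)\to0$ as $u\to0$, the divergence tends to infinity. In both cases the required $\gamma$ exists.

**Optimality.** For finite $\gamma$ we use the Gibbs identity [14]
$$\mathrm{KL}(r\|p)+\frac\gamma2\int\|x-\mu\|^2dr=\mathrm{KL}(r\|p_\gamma)+\mathrm{KL}(p_\gamma\|p)+\frac\gamma2R(\gamma).$$
For $\gamma>0$ it shows that $p_\gamma$ is the unique minimizer in $R_{\rm KL}(B)$. For $\gamma=0$ only $r=p$ is allowed. For $B\ge B_{\max}$, the law $p_\infty$ is allowed and has the smallest second moment about $\mu$ among all $r\ll p$. Now apply (1).

**Achievability and uniqueness.** The law $q_{\gamma,\lambda}$ is the contraction of $p_\gamma$ that attains (1). Suppose $B<B_{\max}$ and $q$ is optimal. If $P\ge\sqrt{R(\gamma)}$, then $q=\delta_\mu$.

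Otherwise, the law $r$ witnessing feasibility has $W_2(r,\delta_\mu)\le\sqrt{R(\gamma)}$, so $r=p_\gamma$. For an optimal coupling $(\hat X,X_\gamma)$, the $L^2$ triangle inequality for $(\hat X-\mu)+(X_\gamma-\hat X)$ is then an equality. This forces $\hat X-\mu=\sqrt\lambda(X_\gamma-\mu)$. ∎

## Appendix B: Proof of Theorem 3

Let $L=\sup\|\nabla^2U\|$ and $T=2L+1$. The exponential moments make $m$ continuously differentiable on $[0,\infty)\times\mathbb R^d$.

For $t>0$, the vector $m(t,tz)$ is the mean of $\nu\propto e^{-t\|x-z\|^2/2}p$. This weight decreases with $\|x-z\|$, so $\int\|x-z\|^2d\nu\le\int\|x-z\|^2dp$. Thus $m$ grows at most linearly in $\theta$, locally uniformly in $t>0$. Consequently (2) has a unique global pathwise solution.

Put $z_t=\xi_t/\max(t,T)$. Then
$$dz_t=b(t,z_t)\,dt+\sqrt\lambda\,dN_t,\qquad N_t=\int_0^t\frac{dW_s}{\max(s,T)},$$
where $b(t,z)=m(t,Tz)/T$ for $t<T$ and $b(t,z)=(m(t,tz)-z)/t$ for $t\ge T$. The martingale $N_t$ converges almost surely.

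For $t\ge T$, integration by parts gives $b(t,z)=-t^{-2}\int\nabla U\,d\nu$. Hence $\|b(t,z)\|=O((1+\|z\|)/t^2)$, and $z_t$ converges. The potential of $\nu$ has Hessian between $(t-L)I$ and $(t+L)I$. The Cramér–Rao and Brascamp–Lieb [18] inequalities therefore give
$$(t+L)^{-1}I\preceq\operatorname{Cov}(\nu)\preceq(t-L)^{-1}I .$$
Since $\nabla_zb=(t\operatorname{Cov}(\nu)-I)/t$, we obtain $\|\nabla_zb\|\le2L/t^2$.

Let $z^0$ be the deterministic trajectory for $\lambda=0$. Within distance one of $z^0$, the Jacobian $\nabla_zb$ is continuous in $z$ and bounded by an integrable function of $t\in[0,\infty)$. Grönwall's inequality gives $\sup_t\|z_t-z_t^0\|=O(\sqrt\lambda)$ pathwise as $\lambda\to0$. By dominated convergence and a second use of Grönwall's inequality, $(z_t-z^0_t)/\sqrt\lambda$ converges uniformly in $t$ to the solution of
$$dG_t=\nabla_zb(t,z_t^0)\,G_t\,dt+dN_t,\qquad G_0=0.$$
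The limit $G_\infty$ is the integral against $dN_t$ of deterministic, bounded, invertible matrices. It is therefore a nondegenerate Gaussian vector.

Suppose $\tilde q_{\lambda_n}$ is optimal for some positive $\lambda_n\to0$. By uniqueness in Theorem 2, it is the law of $\mu+s_n(X-\mu)$ for some $s_n\in[0,1]$. Hence
$$\big(\mu+s_n(X-\mu)-z^0_\infty\big)/\sqrt{\lambda_n}\ \Longrightarrow\ G_\infty .$$
Apply Khinchin's convergence-of-types theorem to each coordinate. It shows that $s_n/\sqrt{\lambda_n}$ has a finite positive limit and that the translations converge. Thus $X$ is Gaussian. ∎

## Appendix C: Achievability in Theorem 4

### 1) Two lemmas

The first lemma is a standard Girsanov discretization bound, as in [19], [20].

**Lemma 6.** *Let $c\in\mathbb B$, $\gamma\ge0$ and $0<\zeta<1$. With $\lceil8d/\zeta^5\rceil$ queries of accuracy $\delta\le(\zeta^5/(8d))^{1/2}$, one can generate $\tilde X\in\mathbb B$ that can be coupled with $X'\sim e^{-\gamma\|x-c\|^2/2}p$ (normalized) so that $\Pr(\|\tilde X-X'\|>\zeta)\le\zeta$.*

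*Proof:* As in Appendix A, $\theta_t=tX'+W'_t$ solves (5) with $c$ in place of $\mu$. Its drift $M_t$ is a martingale with values in $\mathbb B$. Run the Euler scheme with $\hat m$ up to time $T=2d/\zeta^3$, with step $h\le\zeta^2/4$.

By Girsanov's theorem and orthogonality of martingale increments, the KL divergence between the exact and interpolated Euler path laws is at most
$$h\,\mathbb E\|M_T-M_0\|^2+T\delta^2\le\zeta^2/2 .$$
By Pinsker's inequality the paths can be coupled to agree with probability at least $1-\zeta/2$. Also $\Pr(\|\theta_T/T-X'\|>\zeta)\le d/(T\zeta^2)=\zeta/2$. Output the Euler endpoint divided by $T$, projected onto $\mathbb B$. ∎

**Lemma 7.** *Let $\sigma$ be a measure on $\mathbb B$ with $|\sigma(\mathbb B)-1|\le\kappa$ and $I_f(\sigma\|p)\le(1+\kappa)B$. Then some probability law $r$ on $\mathbb B$ has $I_f(r\|p)\le B$ and $\|r-\sigma\|_1\le3\kappa$.*

*Proof:* Since $f\ge f(1)=0$, neither $\sigma\wedge p$ nor $\sigma\vee p$ has larger divergence than $\sigma$. Move linearly toward the appropriate one until the mass is one. This changes $\sigma$ by at most $\kappa$. Then mix in $p$ with weight $\kappa/(1+\kappa)$ and use convexity. ∎

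Assume (4). The concave envelope of $g$ on $[0,V]$ is attained at each point by a two-point average. Hence every random variable $L\in[0,V]$ satisfies
$$(1-\eta)\,\mathbb Eg(L)\le g\big(\mathbb EL+\eta V+C\log\tfrac1\eta\big). \tag{6}$$

It suffices to reach accuracy $O(\sqrt\varepsilon)$ for small $\varepsilon$ with $1/\varepsilon$ an integer. We first assume exact samples from tilts, and remove this assumption in step 7.

### 2) Setup

Let $c$ be the projection of $\hat m(0,0)$ onto $\mathbb B$, so that $\|c-\mu\|\le\delta\le\varepsilon$. Put $\rho(x)=\|x-c\|^2/4$, which lies in $[0,1]$ on $\mathbb B$. For $s\ge0$ define
$$\pi_s=\frac{e^{-s\rho}p}{Z(s)},\qquad E(s)=\int\rho\,d\pi_s,\qquad K(s)=\mathrm{KL}(\pi_s\|p)=-sE(s)-\log Z(s).$$
Then $\log Z(s)=-\int_0^sE$, $d\pi_s/dp\le e^s$, and $K(s)\le s$. The function $E$ is continuous and decreases to the essential infimum of $\rho$.

Set
$$\omega=\varepsilon^3,\qquad J=\omega^{-1}+1,\qquad N=\varepsilon^{-2}+1,\qquad \eta=\varepsilon^2/8,$$
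$$A_0=\log\frac{2N}\varepsilon,\qquad A=2A_0+1+C\log\frac1\eta,\qquad M=A+\log\frac{2J}\varepsilon .$$
Then $e^M$ is polynomial in $1/\varepsilon$, and we may assume $\varepsilon M\le1$.

Draw an offset $o$ uniformly from $[0,\omega)$. For $0\le j<J$, define
$$\rho_j=o+j\omega,\qquad S_j=\{\rho_j-\omega<\rho\le\rho_j\},\qquad a_j=p(S_j).$$
These shells cover $\mathbb B$. For $0\le k<N$, define the cost levels
$$y_k=k\varepsilon B,\qquad V_k=\sup\{V\ge0:g(V+A)\le y_k\}.$$
Discard $k$ if this set is empty. If $V_k<\infty$, let $\mathcal G_k=\{i\varepsilon V_k/8:0\le i\le8/\varepsilon^2\}$, a grid on $[0,V_k/\varepsilon]$. Let $\mathcal G=\{0,1,\dots,\varepsilon^{-2}\}$.

### 3) Estimation

From each sample we record only its shell index $j$, and use $\rho_j$ in place of $\rho$. We estimate $-s^{-1}\log Z(s)$ by averaging over samples from $\pi_{s'}$, with $s'$ uniform on $[0,s]$. This is thermodynamic integration. By Hoeffding's inequality, $\operatorname{poly}(1/\varepsilon)$ samples give, with probability at least $1-\varepsilon$,
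$$|\hat E(s)-E(s)|\le2\omega,\qquad|\log\hat Z(s)-\log Z(s)|\le2\omega s\qquad\text{on all grids},$$
$$|\hat\pi_s(S_j)-\pi_s(S_j)|\le\varepsilon e^{-M-2}\qquad\text{for all }s\in\mathcal G\text{ and all }j .$$
We condition on the offset and on estimates satisfying these bounds. The estimate $\hat K=-s\hat E-\log\hat Z$ then has error at most $4\omega s$.

Call $j$ *visible* if $\hat\pi_{s_j}(S_j)\ge e^{-M-2}$ for some $s_j\in\mathcal G$. For such $j$, put
$$\hat a_j=\hat Z(s_j)\,e^{s_j\rho_j}\,\hat\pi_{s_j}(S_j).$$
Since $s_j\omega\le\varepsilon$, we have $|\hat a_j/a_j-1|\le6\varepsilon$. For the same reason, $\pi_{s_j}(\cdot|S_j)$ is within $O(\varepsilon)$ of $p(\cdot|S_j)$ in total variation. For an invisible $j$, the bound $d\pi_s/d\pi_{\lfloor s\rfloor}\le e$ gives
$$\pi_s(S_j)\le e^{-M}\qquad\text{for all real }s\in[0,\varepsilon^{-2}]. \tag{7}$$

### 4) One mixture of tilts for each cost level

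If $V_k=\infty$, set $\Pi_k=\delta_c$ and $\hat e_k=0$. Otherwise choose a probability vector $\nu$ on $\mathcal G_k$ that minimizes $\sum_s\nu_s\hat E(s)$ subject to
$$\sum_s\nu_s\hat K(s)\le(1-\varepsilon/4)V_k .$$
The point mass at $s=0$ is feasible. Let $\hat e_k$ be the minimum, and let $\Pi_k=\sum_s\nu_s\pi_s$. We claim that
$$K(s)+\varepsilon s\le V_k\quad\Longrightarrow\quad\hat e_k\le E(s)+2\omega, \tag{8}$$
$$I_f(p+a\Pi_k\|p)\le a\,y_k/(1-\varepsilon)\qquad\text{for }0\le a\le2N/\varepsilon. \tag{9}$$
Both are immediate when $V_k=\infty$, since then $f'(\infty)\le y_k$. So let $V_k<\infty$. On $\mathcal G_k$, the error of $\hat K$ is at most $4\varepsilon^2V_k\le\varepsilon V_k/8$.

For (8), the hypothesis and $K(s)\le s$ give $s\le V_k/\varepsilon$ and $K(s)\le(1-\varepsilon/2)V_k$. Let $s'$ be either grid neighbor of $s$. Since $\pi_{s'}$ minimizes $\mathrm{KL}(r\|p)+s'\int\rho\,dr$,
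$$K(s')+sE(s')\le K(s)+sE(s)+\varepsilon V_k/8 .$$
Mix the two neighbors so that the average of $E$ is $E(s)$. The average of $K$ is then at most $K(s)+\varepsilon V_k/8$. This mixture is feasible, which proves (8).

For (9), draw $s\sim\nu$ and $X'\sim\pi_s$, and put $L=A_0+\big(\log\frac{d\pi_s}{dp}(X')\big)_+$. Convexity of $f$ and the definition of $g$ give $I_f(p+a\Pi_k\|p)\le a\,\mathbb Eg(L)$. Using $u\log u\ge-1$, we have
$$0\le L\le A_0+V_k/\varepsilon,\qquad\mathbb EL\le A_0+1+(1-\varepsilon/8)V_k .$$
Now (6) gives $(1-\eta)\mathbb Eg(L)\le g(V_k+A)\le y_k$, which proves (9).

### 5) A finite convex program

Below, sums over $j$ run over visible shells. Let $\Phi$ be the minimum of
$$\sum_j\hat a_ju_j\rho_j+\sum_kw_k\hat e_k$$
over $u_j,w_k\ge0$, subject to
$$\sum_j\hat a_jf(u_j)+\sum_kw_ky_k\le(1+7\varepsilon)B,\qquad\Big|\sum_j\hat a_ju_j+\sum_kw_k-1\Big|\le10\varepsilon. \tag{10}$$
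We claim that this program is feasible and that
$$4\Phi\le R_f(B)+O(\varepsilon). \tag{11}$$

Take any probability law $r$ with $I_f(r\|p)\le B$. Let $r_j$ be the mass of its absolutely continuous part on $S_j$. By Jensen's inequality, a shell with $a_j>0$ contributes at least $a_jf(r_j/a_j)$ to the divergence. For visible shells set $u_j=r_j/a_j$.

From the remaining mass we form pieces. The singular part is one piece, with unit cost $f'(\infty)$. Each invisible shell with $r_j>\varepsilon/J$ gives a piece of mass $r_j-a_j$ and unit cost
$$c_j=g\big(\log(r_j/a_j-1)\big).$$
The total cost of this piece is exactly $a_jf(r_j/a_j)$.

Discard pieces whose unit cost exceeds $B/\varepsilon$. Their total mass is at most $\varepsilon$. By (7), every invisible shell has $a_j\le e^{-M}\le\varepsilon/(2J)$, so at most $3\varepsilon$ of the mass of $r$ is lost altogether. Assign each remaining piece to the smallest level $y_k$ that is at least its unit cost, and let $w_k$ be the mass assigned to level $k$. This rounding costs at most $\varepsilon B$, so (10) holds.

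It remains to check that each assigned level was retained in step 2, and to bound its $\hat e_k$. A retained singular piece has $V_k=\infty$ and $\hat e_k=0$. For a piece from shell $j$, put $V=\log(1/a_j)-M\ge0$. Since $r_j-a_j\ge\varepsilon/(2J)$, we have $g(V+A)\le c_j\le y_k$. Hence level $k$ was retained and $V\le V_k$.

If $E(0)\le\rho_j+2\varepsilon$, take $s=0$. Otherwise choose $s$ with $E(s)=\rho_j+2\varepsilon$, which is possible because $a_j>0$. From $\pi_s(S_j)\ge a_je^{-s\rho_j}/Z(s)$ we obtain
$$K(s)+2\varepsilon s+\log\frac1{\pi_s(S_j)}\le\log\frac1{a_j}.$$
If $s\le\varepsilon^{-2}$, the third term is at least $M$ by (7). Otherwise $\varepsilon s\ge M$. In both cases $K(s)+\varepsilon s\le V\le V_k$, and (8) gives $\hat e_k\le\rho_j+3\varepsilon$.

Thus $\Phi\le\int\rho\,dr+O(\varepsilon)$. Taking the infimum over $r$ and using $\|c-\mu\|\le\varepsilon$ proves (11).

### 6) Output

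Take a minimizer of the program. Select a shell $j$ or a level $k$ with probability proportional to $\hat a_ju_j$ or $w_k$. Draw $X^\circ$ from $\pi_{s_j}(\cdot|S_j)$ or from $\Pi_k$, respectively. The conditional draw uses rejection from $\lceil e^{M+3}\log(1/\varepsilon)\rceil$ fresh samples and fails with probability at most $\varepsilon$. Output
$$c+\sqrt\lambda\,(X^\circ-c),\qquad\sqrt\lambda=\big(1-P/\sqrt{4\Phi}\big)_+,$$
with $\lambda=0$ if $\Phi=0$. If any step fails, output $c$.

Let $\sigma_0$ equal $u_jp$ on visible shells and $p$ elsewhere. Omitting the term $w_k\Pi_k$ for discarded levels, put
$$\sigma=(1-\varepsilon)\sigma_0+\frac\varepsilon N\sum_{k=0}^{N-1}\Big(p+\frac{Nw_k}\varepsilon\Pi_k\Big).$$
Since $w_k\le2$, convexity together with (9) and (10) gives $I_f(\sigma\|p)\le(1+O(\varepsilon))B$. Also $\sigma$ is within $O(\varepsilon)$ of the law of $X^\circ$ in total variation.

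Lemma 7 now gives a law $r$ on $\mathbb B$ with $I_f(r\|p)\le B$ that is within $O(\varepsilon)$ of the law of $X^\circ$. In particular, $\int\rho\,dr=\Phi+O(\varepsilon)$. By (11) and the choice of $\lambda$, the output law $q$ satisfies
$$W_2(q,r)\le P+O(\sqrt\varepsilon),\qquad W_2(q,\delta_\mu)\le\big(\sqrt{R_f(B)}-P\big)_++O(\sqrt\varepsilon). \tag{12}$$

Finally, average over the offset and the estimates, taking $r=p$ when estimation fails. Both $I_f$ and $W_2^2$ are convex, and all laws involved lie in $\mathbb B$. Hence the budget $B$ and the bounds (12) hold for the averaged laws.

### 7) Removing exact samples

All $n=\operatorname{poly}(1/\varepsilon)$ samples, including a fresh pool for every grid point, can be drawn in advance and independently of $o$. Generate them by Lemma 6, with $\gamma=s/2$ and $\zeta=\varepsilon\omega/n$.

The function $\rho$ is $1$-Lipschitz on $\mathbb B$. The probability that some exact sample has $\rho$ within $\zeta$ of a shell boundary is at most $2n\zeta/\omega=2\varepsilon$. So with probability at least $1-3\varepsilon$, the exact and approximate runs record the same shell indices, make the same decisions, and have outputs within $\zeta$ of each other. This changes the output law by $O(\sqrt\varepsilon)$ in $W_2$, and (12) persists.

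The number of queries and the inverse accuracy are polynomial in $d/\varepsilon$, uniformly in $P$ and $B$. By (1), $f$ is efficiently traversable. ∎

## Appendix D: Converse in Theorem 4 and Proof of Theorem 5

### 1) Hiding a pair of atoms

Let $0<\beta<1$ and $0<\kappa\le1$. Write $\mathcal U_\kappa$ for the uniform law on the sphere of radius $\sqrt\kappa$. For a unit vector $z$, let $\mathcal H_z$ be uniform on the pair $H_z=\{\pm\sqrt{\beta\kappa}\,z\}$. Consider the centered posteriors
$$p_z=a_1\delta_0+a_*\mathcal H_z+a_0\,\mathcal U_\kappa+a_2\,\mathcal U_1 .$$
Comparison with a null oracle is a standard lower-bound method, used for diffusion sampling in [21]. In our construction, the origin and the sphere $\mathcal U_\kappa$ together mask the pair at every noise level.

**Lemma 8.** *Suppose $0<a_*\le a_1^{1-\beta}a_0^\beta e^{-3\beta d}$. For every sampler making at most $n$ queries, there are $z$ and a $2e^{-\beta d}$-accurate oracle for $p_z$ such that the output law $q$ satisfies*
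$$W_2(q,r)\le\varepsilon\quad\Longrightarrow\quad r(H_z)\le2(n+1)e^{-\beta d/8}+\frac{4\varepsilon^2}{3\beta\kappa}.$$

*Proof:* We use two facts about a uniform unit vector $z$. First, $\Pr(|z_1|>u)\le2e^{-du^2/2}$ for $0\le u\le\frac12$ [22, Lemma 2.2]. Second, $\Pr(z_1\ge\frac12)\ge3^{-d}$, because the sphere has a $1$-net of size at most $3^d$.

Call $\theta$ *unaligned* if $|\theta\cdot z|\le\sqrt\beta\|\theta\|/2$. Put $\psi=\sqrt\kappa\|\theta\|/2-t\kappa/2$, and weight $p_z$ by $e^{\theta\cdot x-t\|x\|^2/2}$. For unaligned $\theta$, the pair has weight at most $a_*e^{\beta\psi}$. The other components have weight at least
$$a_1+a_03^{-d}e^\psi\ \ge\ a_1^{1-\beta}a_0^\beta\,3^{-\beta d}e^{\beta\psi}.$$
The pair therefore has relative weight at most $e^{-\beta d}$. Removing it changes the denoiser by at most $2e^{-\beta d}$.

Let $m^\circ$ be the denoiser with the pair removed. It does not depend on $z$. Our oracle returns $m^\circ$ at unaligned queries and the exact denoiser elsewhere.

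Run the sampler against $m^\circ$, and draw $z$ independently and uniformly. With probability at least $1-2(n+1)e^{-\beta d/8}$, all queries and the output are unaligned. On this event the run against our oracle is identical. Hence, for some fixed $z$, the actual output is unaligned with at least this probability.

An unaligned point has squared distance at least $3\beta\kappa/4$ from $H_z$. Markov's inequality under an optimal coupling of $q$ and $r$ finishes the proof. ∎

### 2) Proof of Theorem 5

Take $\kappa=1$, $a_2=0$, $a_1=e^{-5d}$, $a_*=e^{-(5-\beta)d}$ and $a_0=1-a_1-a_*$. The hypothesis of Lemma 8 reduces to $a_0\ge e^{-d}$, which holds. We have $1-o(1)\le\operatorname{Tr}\Sigma\le1$. The law $\mathcal H_z$ has Rényi divergence $(5-\beta)d$ and MSE at most $1+\beta$.

Any $r$ within the budget satisfies $r\ll p_z$ and
$$r(\{0\})^\alpha a_1^{1-\alpha}\le e^{(\alpha-1)(5-\beta)d}.$$
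Hence $r(\{0\})\le e^{-\beta d(\alpha-1)/\alpha}$. If also $W_2(q,r)\le\beta$, Lemma 8 gives $r(H_z)\le4\beta/3+o(1)$. The rest of $r$ lies on the unit sphere. Therefore
$$\operatorname{MSE}(q)\ge\operatorname{Tr}\Sigma+\int\|x\|^2dr-2\beta\ge2-\frac{10\beta}3-o(1),$$
which is at least $2-4\beta$ for large $d$. ∎

### 3) Necessity of (4)

Suppose $f$ is efficiently traversable with exponent $k$, but (4) fails for every $C$. In particular, $g\not\equiv0$. Take $C$ large in terms of $f$ and $k$, and choose $\eta,v_0,v_1,\tau$ violating (4). Put
$$\Lambda=\log\tfrac1\eta,\qquad y_i=g(v_i),\qquad\bar y=(1-\tau)y_0+\tau y_1,\qquad v_*=(1-\tau)v_0+\tau v_1+\eta v_1+C\Lambda .$$
Then $y_0\le g(v_*)<(1-\eta)\bar y$. Monotonicity gives $C\log2\le v_*<v_1$, and hence $1-\tau>\eta$.

**The instance.** Let $-h\le0$ be a subgradient of $f$ at $\frac12$. Set
$$\kappa=\frac{y_1-y_0}{y_1+h},\qquad\beta=1-\tau-\frac\eta2,\qquad\varepsilon=\frac{\kappa\eta}{100},\qquad d=\Big\lfloor\frac{C\Lambda}{4\beta}\Big\rfloor .$$
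We have $y_1-y_0>\eta y_1$ and $y_1\ge g(C\log2)$. So for large $C$, $c_f\eta\le\kappa\le1$, where $c_f>0$ depends only on $f$. Uniformly in $\eta\le\frac12$, large $C$ also gives
$$\varepsilon\ge\frac{c_f\eta^2}{100}\ge\eta^{C/4},\qquad\beta\kappa\ge50\varepsilon,\qquad\beta d\ge\frac{C\Lambda}8,\qquad\frac d\varepsilon\le\frac{100C}{c_f\eta^4}. \tag{13}$$

Choose the weights
$$a_1=\varepsilon e^{-v_1},\qquad a_0=\varepsilon e^{-v_0},\qquad a_*=e^{-v_*},\qquad a_2=1-a_0-a_1-a_* .$$
The first three are at most $\varepsilon$, so $a_2\ge\frac12$. Lemma 8 applies, because
$$a_1^{1-\beta}a_0^\beta\ge\varepsilon\,\eta^{-C}a_*\ge e^{3\beta d}a_* .$$
Take $P=0$ and $B=a_2f(\frac12)+a_2\bar y/2$. These budgets do not depend on $z$.

**A good reconstruction.** Move half of the component $a_2\,\mathcal U_1$ to $\mathcal H_z$. The resulting law has divergence at most $a_2f(\frac12)+\frac{a_2}2g(v_*)\le B$. Hence
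$$R_f(B)\le\frac{a_2}2(1+\beta\kappa)+2\varepsilon. \tag{14}$$

**Reconstructions that miss the pair.** For all $u\ge0$,
$$f(u)\ge y_i(u-1-e^{v_i})\quad(i=0,1),\qquad f(u)\ge f(\tfrac12)+\frac h2-hu .$$
Apply these bounds to the components of $p_z$ with weights $a_1$, $a_0$ and $a_2$. Use $f\ge0$ on the pair, and $f'(\infty)\ge y_1$ on any singular part.

The function $y_1-(y_1+h)\|x\|^2$ takes the values $y_1$, $y_0$ and $-h$ on those three components, and it never exceeds $y_1$. Since $a_i(1+e^{v_i})\le2\varepsilon$, every probability law $r$ satisfies
$$I_f(r\|p_z)\ge a_2\Big(f(\tfrac12)+\frac h2\Big)+y_1-(y_1+h)\int\|x\|^2dr-y_1\big(r(H_z)+4\varepsilon\big).$$
Suppose $I_f(r\|p_z)\le B$. Using $y_1\ge a_2y_1$ and $y_1-\bar y=(1-\tau)\kappa(y_1+h)$, we obtain
$$\int\|x\|^2dr\ \ge\ \frac{a_2}2\big(1+(1-\tau)\kappa\big)-r(H_z)-4\varepsilon\ \ge\ R_f(B)+6\varepsilon-r(H_z). \tag{15}$$
The last step uses (14) and $a_2\kappa\eta/4\ge12\varepsilon$.

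**Contradiction.** By (13), for sufficiently large $C$ and every $\eta\le\frac12$,
$$2e^{-\beta d}\le(\varepsilon/d)^k,\qquad2\big((d/\varepsilon)^k+1\big)e^{-\beta d/8}<\varepsilon .$$
Apply Lemma 8 to the assumed sampler for $d,\varepsilon,P,B$. The resulting oracle is accurate enough for the sampler's guarantee to hold. So its output $q$ has $\int\|x\|^2dq\le R_f(B)+\varepsilon$, and $W_2(q,r)\le\varepsilon$ for some $r$ with $I_f(r\|p_z)\le B$. Since $R_f(B)\le1$, this implies
$$\int\|x\|^2dr\le R_f(B)+4\varepsilon .$$
Lemma 8 gives $r(H_z)<2\varepsilon$, which contradicts (15). ∎

## References

[1] Y. Wang, S. Bi, Y.-J. A. Zhang, and X. Yuan, "Traversing distortion-perception tradeoff using a single score-based generative model," *CVPR*, 2025. arXiv:2503.20297.

[2] Y. Blau and T. Michaeli, "The perception-distortion tradeoff," *CVPR*, 2018.

[3] D. Freirich, T. Michaeli, and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," *NeurIPS*, 2021.

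[4] Y. Wang, S. Bi, and Y.-J. A. Zhang, "Training-free rate-distortion-perception traversal with diffusion," arXiv:2603.04005, 2026.

[5] N. Zilberstein, M. Mardani, and S. Segarra, "Flow map denoisers: Traversing the distortion-perception plane for inverse problems," arXiv:2606.19802, 2026.

[6] J. Zhang, Z. Liu, L. Yan, Z. Xiao, and Y. Gu, "Stage-wise distortion-perception traversal in zero-shot inverse problems with diffusion models," arXiv:2605.28711, 2026.

[7] J. Bruna and J. Han, "Posterior sampling with denoising oracles via tilted transport," arXiv:2407.00745, 2024.

[8] R. Karczewski, P. Blohm, M. Heinonen, and V. Garg, "Reward tilting via semantic noising," arXiv:2611.29318, 2026, Sec. 3.2 and references therein.

[9] A. Moitra, A. Risteski, and D. Rohatgi, "Steering diffusion models with quadratic rewards: A fine-grained analysis," arXiv:2602.16570, 2026.

[10] A. Moitra, A. Risteski, and D. Rohatgi, "The tractability landscape of diffusion alignment: Regularization, rewards, and computational primitives," arXiv:2605.11361, 2026.

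[11] S. Salehkalaibar, J. Chen, A. Khisti, and W. Yu, "Rate-distortion-perception tradeoff based on the conditional-distribution perception measure," arXiv:2401.12207, 2024.

[12] J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis, and L. Rey-Bellet, "$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics," *J. Mach. Learn. Res.*, 2022.

[13] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

[15] R. Ellis, K. Haven, and B. Turkington, "Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles," *J. Stat. Phys.*, 2000.

[16] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727, 2024.

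[17] I. Karatzas and S. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[18] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[19] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang, "Sampling is as easy as learning the score," *ICLR*, 2023.

[20] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis, "Nearly $d$-linear convergence bounds for diffusion models via stochastic localization," *ICLR*, 2024.

[21] Z. Xun and E. Price, "Query lower bounds for diffusion sampling," arXiv:2604.10857, 2026.

[22] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.
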